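\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\obs}{h^{\mathrm{obs}}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title{Smoothed NPMLEs in Poisson mixtures without bounded support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of a Poisson mixing distribution under the Gaussian-smoothed optimal transport (GOT) distance when its support is neither known nor bounded. For tails of order $\exp\{-(\theta/K)^\alpha\}$, we determine the logarithm of the minimax risk, with its exact leading constant, for every $\alpha$, $K$ and smoothing level. The unconstrained nonparametric maximum likelihood estimator attains it adaptively. The risk is $n^{-(\alpha-2)/(2\alpha-2)+o(1)}$ for $\alpha>2$ and is subpolynomial for $\alpha\le2$. The nearly root-$n$ rate known for bounded support extends to a tail class exactly when the tail is lighter than every Weibull tail.
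\end{abstract}

\section{Introduction and main results}

A mixing distribution can usually be recovered only at a logarithmic rate, while its convolution with a Gaussian can be recovered much faster. For Poisson mixtures this gain has been established when the mixing distribution lives on a known bounded interval. That assumption excludes even the gamma mixing laws behind the negative binomial model. This paper determines how much of the gain survives without it.

Let $X_1,\dots,X_n$ be independent draws from
\begin{equation}\label{eq:model}
h_Q(x)=\int_0^\infty e^{-\theta}\frac{\theta^x}{x!}\dd Q(\theta),\qquad x=0,1,2,\dots,
\end{equation}
where $Q$ is an unknown distribution on $[0,\infty)$. For a fixed $\sigma>0$, the loss is the GOT distance \citep{GG20}
\[
W_1^\sigma(Q,Q')=W_1\big(Q*\mathcal N(0,\sigma^2),\,Q'*\mathcal N(0,\sigma^2)\big),
\]
where $W_1$ is the Wasserstein-1 distance.

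Suppose first that $Q$ is supported on a known interval $[0,\theta_*]$, and that the nonparametric maximum likelihood estimator (NPMLE) is computed over that interval. Its worst-case $W_1$ risk is of order $\log\log n/\log n$ \citep{Miao24}. Its GOT risk was bounded by $n^{-1/10+o(1)}$ in \citet{HMS23} and by $n^{-1/4+o(1)}$ in \citet{TP23}. \citet[Theorem 1.1]{LH24}, the work closest to ours, then obtained
\begin{equation}\label{eq:LH}
n^{-1/2+c/\log\log n}\,\mathrm{Polylog}(n),\qquad c=8\max\{\log(4\theta_*/\sigma^2),0\}.
\end{equation}

For estimating $h_Q$ itself, bounded support matters little. The Hellinger risk stays within logarithmic factors of $n^{-1/2}$ under any Weibull-type tail; see \citet{JPW22} and \citet{HMQ26}. For smoothed versions of $Q$, the recent polynomial rate of \citet{Kim26}, who smooths with gamma kernels, again assumes a known compact parameter set. We are not aware of any GOT rate for \eqref{eq:model} with unbounded support.

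We consider the unconstrained NPMLE and the sub-Weibull classes
\[
\hat Q_{\rm MLE}\in\operatorname*{argmax}_{\tilde Q\in\cP([0,\infty))}\sum_{i=1}^n\log h_{\tilde Q}(X_i),\qquad
\cQ_{\alpha,K}=\Big\{Q:\int e^{V}\dd Q\le2\Big\},\quad V(\theta)=\Big(\frac\theta K\Big)^{\alpha},
\]
with $\alpha,K>0$. The minimax risk over a class $\cQ$ is $\fM_n(\cQ)=\inf_{\hat Q}\sup_{Q\in\cQ}\E W_1^\sigma(Q,\hat Q)$.

To state the result, put $L_n=\log n/\log\log n$ and $\mathrm B_\alpha=\int_0^1u^{\alpha-1}(1-u)^{-1/2}\dd u$, and for $\alpha>1$ put $k_n=\frac{\alpha}{\alpha-1}L_n$. Define
\begin{equation}\label{eq:Psi}
\Psi(S)=\min_{y>0}\Big\{V(y)+\frac{\sigma^2S}{2y}\Big\}=(1+\alpha)\Big(\frac{\sigma^2S}{2\alpha K}\Big)^{\frac{\alpha}{1+\alpha}}
\end{equation}
and
\[
S_n=\begin{cases}
\big(\frac{2\alpha}{2\alpha-1}\big)^2K^{-1}\mathrm B_\alpha^{-1/\alpha}\,k_n^{2-1/\alpha},&1<\alpha<2,\\[4pt]
\dfrac{\sqrt{1+K}}{K\operatorname{arsinh}(K^{-1/2})}\,\log n,&\alpha=1,\\[8pt]
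\log n,&0<\alpha<1.
\end{cases}
\]
Finally, let
\begin{equation}\label{eq:c2}
c_2=\log\frac{1+p_0}{(1-p_0)(1+2p_0)},\quad\text{where $p_0\in(0,1)$ solves}\quad\frac{p_0^3}{2(1-p_0)(1+2p_0)^2}=\frac{\sigma^2}{K^2}.
\end{equation}
The left side of the last equation increases from $0$ to $\infty$, so $p_0$ is well defined.

\begin{theorem}\label{thm:main}
Fix any $\alpha,K,\sigma>0$. As $n\to\infty$, both $\sup_{Q\in\cQ_{\alpha,K}}\E W_1^\sigma(Q,\hat Q_{\rm MLE})$ and $\fM_n(\cQ_{\alpha,K})$ are of the form $\exp\{-(1+o(1))\cE_n\}$, where
\[
\cE_n=\begin{cases}
\dfrac{\alpha-2}{2(\alpha-1)}\log n,&\alpha>2,\\[8pt]
c_2\,\dfrac{\log n}{\log\log n},&\alpha=2,\\[8pt]
\Psi(S_n),&0<\alpha<2.
\end{cases}
\]
\end{theorem}

Thus $\cE_n$ has order $L_n^{(2\alpha-1)/(\alpha+1)}$ for $1<\alpha\le2$ and order $(\log n)^{\alpha/(1+\alpha)}$ for $\alpha\le1$. In particular, no estimator has a polynomial rate over a sub-Gaussian class, however large $\sigma$ is. The NPMLE uses none of $\alpha$, $K$ and $\sigma$, yet it attains the optimal constant in every regime. The theorem is sharp to first order in the exponent; we do not identify the $o(1)$ term.

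Formula \eqref{eq:Psi} has a simple interpretation. Near a point $y$, the sample resolves oscillations of $Q$ up to frequency $\sqrt{S_n/y}$. An unresolved oscillation there can have amplitude $e^{-V(y)}$, and smoothing damps it by the factor $e^{-\sigma^2S_n/(2y)}$.

For $\alpha>2$, our upper bound refines the Taylor expansion of \citet[Lemma 4.1]{LH24}. The range $\alpha\le2$ needs a different argument, which must also allow for $\hat Q_{\rm MLE}\notin\cQ_{\alpha,K}$. We interpolate the Gaussian kernel at double nodes placed according to a weighted equilibrium measure. The error is then dominated by a nonnegative function whose integral is itself estimable, so only the tail of the true $Q$ enters.

Several tools are borrowed. Equilibrium measures and their discretization are classical \citep{ST97}, as is their representation as mixtures of arcsine laws \citep{BR99}. Complex-analytic bounds on Poisson generating functions appear in \citet{PW19} and \citet{TP23}, and Laguerre perturbations of gamma priors in \citet{PW21}. Lower bounds by moment matching are standard \citep{WY20}. Related moment problems for Gaussian mixtures with unbounded mixing laws are studied by \citet{MWY24} and \citet{TH26}.

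Sections \ref{sec:methods} and \ref{sec:theory} extend the upper bound to minimum-distance estimators, sharpen \eqref{eq:LH}, and characterize the tails that permit a nearly root-$n$ rate. Section \ref{sec:proofs} contains the proofs.

\paragraph{Notation.} $\cP(I)$ is the set of probability measures on $I$, $\delta_t$ is the unit mass at $t$, and $X_{\max}=\max_iX_i$. The $\mathcal N(0,\sigma^2)$ density is $\varphi_\sigma$. For a finite signed measure $\mu$, $\hat\mu(\omega)=\int e^{-i\omega\theta}\dd\mu(\theta)$. Constants $C$ and all $O(\cdot)$ and $o(\cdot)$ terms may depend on parameters that are held fixed, but never on $Q$.

\section{Models and methods}\label{sec:methods}

Let $\obs(x)=n^{-1}\sum_i\ind(X_i=x)$. For mass functions $p$ and $q$, write $H^2(p,q)=\frac12\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ and $\chi^2(p\Vert q)=\sum_x(p(x)-q(x))^2/q(x)$. As in \citet{JPW22} and \citet{LH24}, we allow any discrepancy $d$ that lies between these two.

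\begin{assumption}\label{ass}
There are constants $\gamma_1,\gamma_2>0$ with $\gamma_1H^2\le d\le\gamma_2\chi^2$. The estimator $\hat Q_d$ is supported on $[0,X_{\max}]$ and satisfies $d(\obs\Vert h_{\hat Q_d})\le d(\obs\Vert h_Q)$, where $Q$ is the true mixing distribution.
\end{assumption}

The main examples are the minimizers of $d(\obs\Vert h_{\tilde Q})$ over $\tilde Q\in\cP([0,\infty))$, where $d$ is $H^2$, $\chi^2$, or the Kullback--Leibler divergence. The last choice gives $\hat Q_{\rm MLE}$. In each case the objective is a strictly decreasing function of the values $h_{\tilde Q}(X_i)$. Moving mass from $(X_{\max},\infty)$ to $X_{\max}$ increases all of these values. Hence minimizers exist by compactness, and they satisfy Assumption \ref{ass}. By the same argument, the NPMLE constrained to $[0,\theta_*]$ satisfies the assumption whenever $Q\in\cP([0,\theta_*])$.

\section{Theory}\label{sec:theory}

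Theorem \ref{thm:main} follows from the next two results.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, for all $\alpha,K,\sigma>0$,
\[
\sup_{Q\in\cQ_{\alpha,K}}\E W_1^\sigma(Q,\hat Q_d)\le\exp\{-(1-o(1))\cE_n\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $\alpha,K,\sigma>0$, $\ \fM_n(\cQ_{\alpha,K})\ge\exp\{-(1+o(1))\cE_n\}$.
\end{theorem}

As a by-product, the proof of Theorem \ref{thm:upper} gives \eqref{eq:LH} with a smaller threshold and a smaller constant, for estimators that need not know $\theta_*$.

\begin{corollary}\label{cor:bounded}
Under Assumption \ref{ass},
\[
\sup_{Q\in\cP([0,\theta_*])}\E W_1^\sigma(Q,\hat Q_d)\le
\begin{cases}
Cn^{-1/2}\log n,&\sigma^2>\theta_*,\\
n^{-1/2+\{\frac12\log(\theta_*/\sigma^2)+o(1)\}/\log\log n},&\sigma^2\le\theta_*.
\end{cases}
\]
\end{corollary}

The constant $\frac12\log(\theta_*/\sigma^2)$ already appears in the comparison inequality behind the $n^{-1/4+o(1)}$ bound of \citet{TP23}. Our last result says exactly how far bounded support can be relaxed while keeping a nearly root-$n$ rate.

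\begin{corollary}\label{cor:iff}
Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\psi(0)=0$, and let $\cQ_\psi=\{Q:\int e^\psi\dd Q\le2\}$. Then $\fM_n(\cQ_\psi)\le n^{-1/2+o(1)}$ if and only if $\log\psi(\theta)/\log\theta\to\infty$ as $\theta\to\infty$. In that case, every estimator satisfying Assumption \ref{ass} has risk at most $n^{-1/2+o(1)}$ over $\cQ_\psi$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

We first introduce three objects that are used throughout.

\paragraph{A weighted Hellinger distance.} For $Q,Q'$ with finite means, put $\xi=\sqrt{h_{Q'}}-\sqrt{h_Q}$ and
\[
\Delta^2=\Delta(Q,Q')^2=\sum_{x\ge0}(1+x)\xi(x)^2,\qquad M_j=\int\theta^j\dd Q.
\]
Since $h_{Q'}-h_Q=2\sqrt{h_Q}\,\xi+\xi^2$, the Cauchy--Schwarz inequality gives, for every bounded sequence $\phi$,
\begin{equation}\label{eq:CS}
\Big|\sum_x\phi\,(h_{Q'}-h_Q)\Big|\le2\Delta\Big(\sum_x\phi^2h_Q\Big)^{1/2}+\Delta^2\|\phi\|_\infty,
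\qquad\Big|\int\theta\dd(Q'-Q)\Big|\le2\Delta\sqrt{M_1}+\Delta^2.
\end{equation}

\paragraph{A M\"obius map.} We use triples $(a,\tau,\kappa)$ of two types:
\[
\text{(I)}\ \ a>0,\ \ \tau=\sqrt{a(1+a)}-a,\ \ \kappa=\sqrt a+\sqrt{1+a};\qquad
\text{(II)}\ \ a=0,\ \ 0<\tau<1,\ \ \kappa=\frac{2+\tau}{2-\tau}.
\]
In both, $0<\tau<1$. Put $z_-=1-\tau$, $z_+=1+2a+\tau$ and $\beta(z)=(z-z_-)/(z-z_+)$. Then
\begin{equation}\label{eq:mobius}
|\beta|=1\text{ on }\{\Re z=1+a\},\qquad|\beta|\ge\kappa^{-1}\text{ on }\{|z|=\sqrt{1+a}\},\qquad|\beta|\ge\kappa^{-2}\text{ on }\{|z|=1\}.
\end{equation}
The first claim holds because $z_-+z_+=2(1+a)$. On the two circles, $|\beta|^2$ is a linear fractional function of $\Re z$, so it suffices to check the real points. For type (II), $|\beta(1)|=1$ and $\beta(-1)=\kappa^{-1}$. For type (I), $z_\pm=\kappa^{\pm1}\sqrt{1+a}$, so $|\beta|=\kappa^{-1}$ on all of $\{|z|=\sqrt{1+a}\}$. Moreover $\beta(1)=-\kappa^{-2}$ and $\beta(-1)\ge z_-/z_+=\kappa^{-2}$.

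\paragraph{A logarithmic potential.} Let $\nu_s$ be the arcsine law on $[0,s]$. The Green function of $\mathbb C\setminus[0,s]$ is
\[
g_s(\zeta)=\int\log|\zeta-t|\dd\nu_s(t)+\log\frac4s=2\big|\Im\arcsin\sqrt{\zeta/s}\,\big|.
\]
It is continuous and nonnegative, increases with $|\Im\zeta|$, vanishes on $[0,s]$, and equals $2\operatorname{arcosh}\sqrt{\theta/s}$ at $\theta>s$.

Let $0<\alpha\le2$. Fix $b>0$ if $\alpha\le1$, and set $b=0$ if $\alpha>1$. Put $m(s)=V(s)/\mathrm B_\alpha+bs/2$. For a positive integer $k$, define $A$ by $m(A)=k$, and let
\begin{equation}\label{eq:U}
U(\zeta)=\int_0^Ag_s(\zeta)\dd m(s)=c_0+\int\log|\zeta-t|\dd\nu(t),\qquad\nu=\int_0^A\nu_s\dd m(s).
\end{equation}
Here $c_0=\int_0^A\log(4/s)\dd m(s)$, and $\nu$ is a measure of mass $k$ on $[0,A]$. Integration by parts gives
\[
\int_0^\theta g_s(\theta)\dd m(s)=\int_0^\theta\frac{m(s)\dd s}{s\sqrt{1-s/\theta}}=V(\theta)+b\theta.
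\]
Therefore
\begin{equation}\label{eq:equil}
U(\theta)\le V(\theta)+b\theta\quad\text{for }\theta\ge0,\qquad\text{with equality on }[0,A].
\end{equation}
With $\bar\alpha=\max(\alpha,1)$, define
\[
S=S(k)=\Big(\frac{2\bar\alpha}{2\bar\alpha-1}\Big)^2\frac{k^2}A,\qquad
E_k=\begin{cases}\Psi(S(k)),&\alpha<2,\\c_2k/2,&\alpha=2.\end{cases}
\]
As $k\to\infty$, we have $A\asymp k^{1/\bar\alpha}$ and
\begin{equation}\label{eq:S}
S(k)\sim\begin{cases}2kb,&\alpha<1,\\2k(b+1/K),&\alpha=1,\\
\big(\frac{2\alpha}{2\alpha-1}\big)^2K^{-1}\mathrm B_\alpha^{-1/\alpha}k^{2-1/\alpha},&\alpha>1.\end{cases}
\end{equation}
In particular, $\log k=o(E_k)$ and $E_k=O(k)$. If $\alpha<2$, then also $E_k^{1/2}=o(E_k^{1/\alpha})$ and $E_k^{1/\alpha}=o(A)$.

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\hat Q=\hat Q_d$ and $\Delta=\Delta(Q,\hat Q)$. By Lemma \ref{lem:hell}, $\E\Delta^2\le n^{-1+o(1)}$.

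\medskip\noindent\textbf{Step 1.} Let $\alpha>2$. We apply Lemma \ref{lem:taylor} with $k=\lceil k_n\rceil$, for which $k^k=n^{\alpha/(\alpha-1)+o(1)}$ and $C^k=n^{o(1)}$. Since $M_j\le2\sup_\theta\theta^je^{-V(\theta)}\le C^jj^{j/\alpha}$, the quantities in that lemma satisfy
\[
\sum_{j<k}\frac{e^{2\sigma\sqrt j}M_j}{\sigma^{2j}}\le n^{\frac1{\alpha-1}+o(1)},\qquad\frac{M_k}{k!}\le n^{-1+o(1)},\qquad T_k=n^{\frac\alpha{2(\alpha-1)}+o(1)}.
\]
Both terms of its bound therefore have expectation at most $n^{-\frac{\alpha-2}{2(\alpha-1)}+o(1)}$, as claimed. From now on, let $\alpha\le2$.

\medskip\noindent\textbf{Step 2.} We choose a space of functions whose integrals $\hat Q$ estimates at a polynomial rate. Fix $\epsilon\in(0,1)$ and take the triple
\[
\text{(II) with }\tau=\epsilon\ \text{ if }\alpha<1,\qquad\text{(I) with }a=1/K\ \text{ if }\alpha=1,\qquad\text{(I) with }a=L_n^{1-1/\alpha}\ \text{ if }\alpha>1.
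\]
Let $k$ be the largest even integer not exceeding $(1-\epsilon)\log n/(2\log\kappa)$, and take $b=\tau$ if $\alpha\le1$. For $\alpha>1$ this gives $k\sim(1-\epsilon)k_n$. By \eqref{eq:S} and the definition of $E_k$,
\begin{equation}\label{eq:match}
E_k=o(\log n),\qquad\lim_{\epsilon\to0}\lim_{n\to\infty}E_k/\cE_n=1.
\end{equation}
In all three cases, $\int e^{a\theta}\dd Q\le2\exp\{\sup_\theta(a\theta-V(\theta))\}=n^{o(1)}$. Write $\|f\|_a=\int_0^\infty e^{-a\theta}|f(\theta)|\dd\theta$. Lemma \ref{lem:tilt} now provides a random variable $Z$ such that, for all $f=e^{-\tau\theta}r(\theta)$ with $r$ a real polynomial of degree at most $k$,
\begin{equation}\label{eq:Z}
\Big|\int f\dd(\hat Q-Q)\Big|\le\|f\|_aZ,\qquad\E Z\le n^{-\epsilon/2+o(1)}.
\end{equation}

Let $\Pi(\zeta)=e^{-\tau\zeta}P_2(\zeta)$, with $P_2$ from Lemma \ref{lem:poly}. By that lemma and \eqref{eq:equil}, $0\le\Pi\le k^Ce^{U-\tau\theta}\le k^Ce^V$ on $[0,\infty)$. We claim that
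\begin{equation}\label{eq:Pi}
\int\Pi\dd Q\le2k^C,\qquad\|\Pi\|_a\le n^{o(1)}.
\end{equation}
The first bound is immediate. For the second, \eqref{eq:U} gives $U'(\theta)\le k/(\theta-A)$ for $\theta>A$. Hence $U(\theta)-(a+\tau)\theta$ has slope at most $-(a+\tau)/2$ beyond $A_1=A+2k/(a+\tau)$, and
\[
\|\Pi\|_a\le k^C\Big(A_1+\frac2{a+\tau}\Big)\exp\Big\{\max_{0\le\theta\le A_1}(V(\theta)-a\theta)\Big\}.
\]
Since $A_1=O(k^{1/\bar\alpha})$, the maximum is $O((\log n)^\alpha)$ for $\alpha<1$, zero for $\alpha=1$, and $O(L_n)$ for $\alpha>1$. This proves \eqref{eq:Pi}.

\medskip\noindent\textbf{Step 3.} We approximate the Gaussian kernel from this space. Take $\lambda$ and $u_0$ from Lemma \ref{lem:limit}. Put $v=u_0\sqrt{E_k}$ and $Y=RE_k^{1/\alpha}$, where $R$ is a large constant. Since $\alpha\le2$, we have $Y^2\ge R^2E_k$ for large $n$.

For $|y|\le Y$, let $r_y$ be the polynomial of degree less than $k$ that interpolates $e^{\tau\theta}\varphi_\sigma(y-\theta)$ at the zeros of $P_2$, counted with multiplicity. Put $f_y=e^{-\tau\theta}r_y$. Hermite's remainder formula gives, for real $\theta$,
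\[
\varphi_\sigma(y-\theta)-f_y(\theta)=\frac{\Pi(\theta)}{2\pi i}\oint_{|\Im\zeta|=v}\frac{\varphi_\sigma(y-\zeta)}{\Pi(\zeta)(\zeta-\theta)}\dd\zeta.
\]
The contour is a limit of rectangles, whose vertical sides contribute nothing because of the Gaussian decay. Consequently
\begin{equation}\label{eq:eta}
|\varphi_\sigma(y-\theta)-f_y(\theta)|\le\eta\,\Pi(\theta),\qquad
\eta=\frac{e^{v^2/(2\sigma^2)}}{\pi v}\sup_{|y|\le Y}\int_\R\frac{\varphi_\sigma(y-x)}{|\Pi(x+iv)|}\dd x.
\end{equation}

By Lemma \ref{lem:poly}, $\log|\Pi(x+iv)|\ge U(x+iv)-\tau x-C\log k$. For $x\le2Y$, Lemma \ref{lem:limit}(a) shows that this is at least $(\lambda(u_0)-o(1))E_k$. Here we used that $\tau=b$ when $\alpha\le1$, and that $\tau Y=o(E_k)$ when $\alpha>1$. Since $U\ge0$, the range $x>2Y$ contributes at most
\[
k^C\int_{2Y}^\infty\varphi_\sigma(x/2)e^x\dd x\le k^Ce^{-Y^2/(4\sigma^2)}
\]
to the integral in \eqref{eq:eta}, which is negligible for large $R$. As $\lambda(u_0)-u_0^2/(2\sigma^2)=1$, we obtain $\eta\le e^{-(1-o(1))E_k}$.

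By \eqref{eq:eta}, $\|f_y\|_a\le1+\eta\|\Pi\|_a$. Applying \eqref{eq:Z} to both $f_y$ and $\Pi$ gives
\begin{align*}
\Theta:=\sup_{|y|\le Y}\Big|\int\varphi_\sigma(y-\theta)\dd(\hat Q-Q)\Big|
&\le(1+\eta\|\Pi\|_a)Z+\eta\int\Pi\dd(Q+\hat Q)\\
&\le(1+2\eta\|\Pi\|_a)Z+2\eta\int\Pi\dd Q.
\end{align*}
By \eqref{eq:match}--\eqref{eq:Pi}, $\E\Theta\le e^{-(1-o(1))E_k}$.

\medskip\noindent\textbf{Step 4.} We pass from densities to the GOT distance. Let $F$, $\hat F$ and $\Phi_\sigma$ be the distribution functions of $Q*\mathcal N(0,\sigma^2)$, $\hat Q*\mathcal N(0,\sigma^2)$ and $\mathcal N(0,\sigma^2)$. Then $W_1^\sigma(Q,\hat Q)=\int|F-\hat F|$. Both $F$ and $\hat F$ are at most $\Phi_\sigma$, so
\[
I:=\int_{-\infty}^Y|F-\hat F|\le\int_{-\infty}^{-Y}\Phi_\sigma+2Y\Phi_\sigma(-Y)+4Y^2\Theta.
\]
On the right tail, use $|F-\hat F|\le2(1-F)+(F-\hat F)$ and $\int_\R(F-\hat F)=\int\theta\dd(\hat Q-Q)$. This yields
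\[
W_1^\sigma(Q,\hat Q)\le2I+2\int_Y^\infty(1-F)+\Big|\int\theta\dd(\hat Q-Q)\Big|.
\]
The last term has expectation at most $n^{-1/2+o(1)}$ by \eqref{eq:CS}. Since $1-F(y)\le2e^{-V(y/2)}+e^{-y^2/(8\sigma^2)}$ for $y>0$, all the deterministic tail terms are $O(e^{-E_k})$ for large $R$. Hence $\E W_1^\sigma(Q,\hat Q)\le e^{-(1-o(1))E_k}$. Letting $\epsilon\to0$ and using \eqref{eq:match} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that $Q_0,Q_1\in\cQ$ and that $h_{Q_0}^{\otimes n}$ and $h_{Q_1}^{\otimes n}$ are within total variation distance $1/2$. Put $\mu=Q_1-Q_0$. Le Cam's two-point inequality, together with the 1-Lipschitz test functions $\omega^{-1}\cos(\omega\theta+\mathrm{const})$, gives
\begin{equation}\label{eq:lecam}
\fM_n(\cQ)\ge\frac14W_1^\sigma(Q_0,Q_1)\ge\frac{e^{-\sigma^2\omega^2/2}|\hat\mu(\omega)|}{4\omega}\qquad\text{for all }\omega>0.
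\end{equation}
We fix $\epsilon\in(0,1)$, construct such a pair for large $n$, and let $\epsilon\to0$ at the end.

\medskip\noindent\textbf{Step 1.} For $\alpha>1$ we reduce the problem to moment matching. Let $k=\lceil(1+\epsilon)k_n\rceil$. Suppose that $\mu$ is a signed measure on $[0,A]$ with
\begin{equation}\label{eq:mm}
A\le Ck^{1/\alpha},\qquad\int e^V\dd|\mu|\le1,\qquad\int\theta^l\dd\mu=0\quad(0\le l\le k-2).
\end{equation}
Add mass at zero to the negative and positive parts of $\mu$ to make them probability measures $Q_0$ and $Q_1$. Both lie in $\cQ_{\alpha,K}$, and $Q_1-Q_0=\mu$. From $e^{-\theta}\theta^x/x!=\sum_{l\ge x}(-1)^{l-x}\binom lx\theta^l/l!$ we get
\[
\sum_x|h_{Q_1}(x)-h_{Q_0}(x)|\le\sum_{l\ge k-1}\frac{(2A)^l}{l!}\le e^{-(1-1/\alpha-o(1))k\log k}=o(1/n).
\]
So \eqref{eq:lecam} applies to every $\mu$ satisfying \eqref{eq:mm}.

\medskip\noindent\textbf{Step 2.} Let $\alpha>2$. Take $A=Kk^{1/\alpha}$ and $\mu=(2e)^{-k}\sum_{j=0}^k(-1)^j\binom kj\delta_{jA/k}$. Since $V(A)=k$, \eqref{eq:mm} holds. Also $|\hat\mu(\omega)|=e^{-k}|\sin(\omega A/(2k))|^k$. At $\omega=\sqrt k$, the right side of \eqref{eq:lecam} equals
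\begin{equation}\label{eq:light}
k^{-k(1/2-1/\alpha)}e^{O(k)}=n^{-(1+\epsilon)\frac{\alpha-2}{2(\alpha-1)}+o(1)}.
\end{equation}

\medskip\noindent\textbf{Step 3.} Let $1<\alpha\le2$. Take $P_1$ and its zeros $t_j$ from Lemma \ref{lem:poly}, and put $\mu_0=\sum_j\delta_{t_j}/P_1'(t_j)$. By partial fractions, $\int(\zeta-t)^{-1}\dd\mu_0(t)=1/P_1(\zeta)$. Expanding at infinity shows that the moments of $\mu_0$ of order at most $k-2$ vanish. By Lemma \ref{lem:poly} and \eqref{eq:equil}, $\mu=k^{-C}\mu_0$ satisfies \eqref{eq:mm} for a suitable $C$.

For $v>0$ we have $1/P_1(x+iv)=-i\int_0^\infty e^{i\omega x-v\omega}\hat\mu_0(\omega)\dd\omega$. By Plancherel's theorem,
\[
J(v):=\int_0^\infty e^{-2v\omega}|\hat\mu_0(\omega)|^2\dd\omega=\frac1{2\pi}\int_\R|P_1(x+iv)|^{-2}\dd x.
\]
Let $M$ be the maximum of the last integrand. Each factor $|x+iv-t_j|$ grows as $x$ moves away from $[0,A]$, so the integrand is everywhere at most $M(A^2+v^2)/((x-t_1)^2+v^2)$. Its logarithm is $(2k/v)$-Lipschitz in $x$. These two facts give $\log J(v)=\log M+O(\log k)$ for $1\le v\le k$. By Lemmas \ref{lem:poly} and \ref{lem:limit}(b),
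\[
\log J(u\sqrt{E_k})=-2(\lambda(u)+o(1))E_k\qquad\text{for each fixed }u>0.
\]

We locate the dominant frequencies by exponential tilting, as in the proof of the G\"artner--Ellis theorem. Put $v_0=u_0\sqrt{E_k}$ and $\omega_0=v_0/\sigma^2=\lambda'(u_0)\sqrt{E_k}$. Let $\Omega$ be a random variable with density $e^{-2v_0\omega}|\hat\mu_0(\omega)|^2/J(v_0)$ on $(0,\infty)$. For $0<t<u_0$, Markov's inequality applied to $e^{\pm2t\sqrt{E_k}\,\Omega}$ gives
\[
\PP\big(\pm(\Omega-\omega_0)>\epsilon\sqrt{E_k}\big)\le\exp\big\{2E_k\big[\lambda(u_0)-\lambda(u_0\mp t)\mp t\lambda'(u_0)-t\epsilon+o(1)\big]\big\}.
\]
Since $\lambda$ is differentiable, this tends to zero for a small fixed $t$. Now use the identity $-\sigma^2\omega^2=v_0^2/\sigma^2-2v_0\omega-\sigma^2(\omega-\omega_0)^2$ to obtain
\[
\int_{\omega>0,\ |\omega-\omega_0|\le\epsilon\sqrt{E_k}}e^{-\sigma^2\omega^2}|\hat\mu_0(\omega)|^2\dd\omega
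\ge\tfrac12J(v_0)\,e^{v_0^2/\sigma^2-\sigma^2\epsilon^2E_k}=e^{-(2+\sigma^2\epsilon^2+o(1))E_k}.
\]
So for some $\omega=O(\sqrt{E_k})$, the right side of \eqref{eq:lecam} is at least $e^{-(1+\sigma^2\epsilon^2/2+o(1))E_k}$. This suffices, because $\lim_{\epsilon\to0}\lim_nE_k/\cE_n=1$.

\medskip\noindent\textbf{Step 4.} Let $\alpha\le1$. Let $y\asymp(\log n)^{1/(1+\alpha)}$ attain the minimum defining $\Psi(S_n)$. Take the type (I) triple with $a=(1+\epsilon)V'(y)$, and set
\[
D=\sqrt{a(1+a)},\qquad k=\Big\lceil\frac{\log(10n)}{2\log\kappa}\Big\rceil,\qquad w=\frac{\epsilon}{2(1+\epsilon)}e^{-(1-\alpha)V(y)}.
\]
The Laguerre polynomials $\mathsf L_j$ satisfy $|\mathsf L_j(t)|\le e^{t/2}$ for $t\ge0$ \citep[22.14.12]{AS64}, and $\int_0^\infty e^{-st}\mathsf L_j(t)\dd t=(s-1)^j/s^{j+1}$ for $\Re s>0$. Define
\begin{gather*}
\rho(\theta)=\tfrac12e^{-D\theta}\big\{\mathsf L_{k+1}(2D\theta)+\kappa^{-2}\mathsf L_k(2D\theta)\big\},\\
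Q_0=(1-w)\delta_0+wae^{-a\theta}\dd\theta,\qquad\mu=wae^{-a\theta}\rho(\theta)\dd\theta,\qquad Q_1=Q_0+\mu.
\end{gather*}
Then $|\rho|\le1$. Since $z_\pm=1+a\pm D$ and $\beta(1)=-\kappa^{-2}$,
\begin{equation}\label{eq:gen}
G(z):=\int e^{(z-1)\theta}\dd\mu=\frac{wa}2\,\frac{\beta(z)^k\,(\beta(z)-\beta(1))}{z_+-z},\qquad\Re z<z_+.
\end{equation}
As $G(1)=0$, $Q_1$ is a probability measure. Concavity gives $V(\theta)\le(1-\alpha)V(y)+V'(y)\theta$, so for $j=0,1$,
\[
\int e^V\dd Q_j\le1+2we^{(1-\alpha)V(y)}\,\frac{1+\epsilon}\epsilon=2.
\]

Next, $G$ is the generating function of $h_{Q_1}-h_{Q_0}$, and $h_{Q_0}(x)\ge wa(1+a)^{-x-1}$. On $|z|=\sqrt{1+a}$ we have $|\beta|=\kappa^{-1}$ and $|z_+-z|\ge D$, so $|G|\le wa\kappa^{-k}/D$. Parseval's identity on this circle gives
\[
\chi^2(h_{Q_1}\Vert h_{Q_0})\le\frac{1+a}{wa}\cdot\frac{w^2a^2\kappa^{-2k}}{D^2}=w\kappa^{-2k}\le\frac1{10n}.
\]
The product laws are thus within total variation distance $\frac12(e^{1/10}-1)^{1/2}<\frac12$, and \eqref{eq:lecam} applies.

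Take $\omega=\sqrt{S_n/y}$ and $z=1-i\omega$. Then
\[
|\beta(z)|^2=\frac{\omega^2+(D-a)^2}{\omega^2+(D+a)^2}\ge e^{-4aD/\omega^2},\qquad
|\beta(z)-\beta(1)|=\frac{2D\omega}{(D+a)|z_+-z|}\ge\frac\omega{|z_+-z|}.
\]
Since $\hat\mu(\omega)=G(z)$ and $ay=(1+\epsilon)\alpha V(y)$, \eqref{eq:lecam} and \eqref{eq:gen} give
\[
-\log\fM_n(\cQ_{\alpha,K})\le(1-\alpha)V(y)+(1+\epsilon)\frac{2kD}{S_n}\,\alpha V(y)+\frac{\sigma^2S_n}{2y}+O(\log\log n).
\]
Finally, $2kD\sim\sqrt{a(1+a)}\log n/\operatorname{arsinh}\sqrt a$. Here $a\to0$ if $\alpha<1$, and $a=(1+\epsilon)/K$ if $\alpha=1$. In both cases $\lim_{\epsilon\to0}\lim_n2kD/S_n=1$. The ratio of the right side to $\Psi(S_n)$ therefore tends to one in the same double limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounded}]
Since $\cP([0,\theta_*])\subset\cQ_{1,\theta_*/\log2}$, Lemma \ref{lem:hell} gives $\E\Delta^2\le C(\log n)^2/n$. Let $k$ be the smallest integer with $k\ge\theta_*$ and $\theta_*^k/k!\le1/n$. Then $k\sim L_n$, and $k!\le kn\theta_*^{k-1}$ for large $n$. Put $\varrho=\theta_*/\sigma^2$. Lemma \ref{lem:taylor} with $M_j\le\theta_*^j$ yields
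\[
\E W_1^\sigma(Q,\hat Q_d)\le\frac{C\log n}{\sqrt n}\Big(\sum_{j<k}e^{2\sigma\sqrt j}\varrho^j\Big)^{1/2}+\frac{C(\log n)^2}{\sqrt n}\sqrt k\,e^{\sigma\sqrt k}\varrho^{k/2}.
\]
If $\varrho<1$, the sum is bounded and the second term is $o(n^{-1/2})$. If $\varrho\ge1$, both terms are at most $n^{-1/2}\varrho^{k/2}e^{o(k)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Suppose that $\log\psi(\theta)/\log\theta\to\infty$. For each $\alpha>2$ we then have $\theta^\alpha\le\psi(\theta)+C_\alpha$, and Jensen's inequality gives $\cQ_\psi\subset\cQ_{\alpha,K}$ for some $K$. Apply Theorem \ref{thm:upper} and let $\alpha\to\infty$.

Otherwise, there are $\alpha>2$ and $\theta_j\to\infty$ with $\psi(\theta_j)\le\theta_j^{\alpha-1}$. For $k=\lfloor\theta_j^\alpha\rfloor$ and large $j$, we have $\psi(k^{1/\alpha})\le k$. So the pair from Steps 1 and 2 of the proof of Theorem \ref{thm:lower}, built with $K=1$, lies in $\cQ_\psi$. Every large integer equals $\lceil(1+\epsilon)k_n\rceil$ for some $n$, so \eqref{eq:light} bounds $\fM_n(\cQ_\psi)$ from below along a subsequence. For small $\epsilon$, its exponent is strictly larger than $-1/2$.
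\end{proof}

\subsection{Auxiliary lemmas}

The first lemma is a weighted form of the Hellinger bound of \citet{JPW22} and follows their truncation argument.

\begin{lemma}\label{lem:hell}
Under Assumption \ref{ass}, $\sup_{Q\in\cQ_{\alpha,K}}\E\Delta(Q,\hat Q_d)^2\le Cn^{-1}(\log n)^{2\max(1,1/\alpha)}$ for $n\ge2$.
\end{lemma}

\begin{proof}
Let $N=\lceil C_0(\log n)^{\max(1,1/\alpha)}\rceil$ with $C_0$ large. Splitting at $\theta=N/4$ and using Chernoff's bound gives
\[
\PP(X_1>N)\le2e^{-V(N/4)}+e^{(e-1)N/4-N}\le n^{-4}.
\]
Also $\E X_1^2\le C$. Let $\mathcal A=\{X_{\max}\le N\}$. Since $\operatorname{Var}\obs(x)\le h_Q(x)/n$,
\[
\E\big[\chi^2(\obs\Vert h_Q)\ind_{\mathcal A}\big]\le(N+1)/n+\PP(X_1>N).
\]
By the triangle inequality and Assumption \ref{ass}, $H^2(h_{\hat Q_d},h_Q)\le4(\gamma_2/\gamma_1)\chi^2(\obs\Vert h_Q)$. So on $\mathcal A$, the terms of $\Delta^2$ with $x\le4N$ contribute at most $CN^2/n$ in expectation.

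On $\mathcal A$, $\hat Q_d$ is supported on $[0,N]$. Using $1+x\le2e^{x-2N}$ for $x>4N$, the remaining terms are at most
\[
\sum_{x>4N}(1+x)\big(h_Q(x)+h_{\hat Q_d}(x)\big)\le Cn^{-2}+2e^{(e-3)N}\le C/n.
\]
Off $\mathcal A$, we use $\Delta^2\le2+M_1+X_{\max}$. This contributes at most $n\E[(C+X_1)\ind(X_1>N)]\le C/n$.
\end{proof}

The next lemma uses the expansion of \citet{LH24} and the Hermite bound of \citet{HMS23}. Writing the remainder as a Poisson tail probability makes it usable on the whole half-line.

\begin{lemma}\label{lem:taylor}
Let $T_j=\sigma^{1-j}\sqrt{j!}\,e^{\sigma\sqrt j}$. For all $k\ge k_0(\sigma)$ and all $Q,Q'$ with finite means,
\[
W_1^\sigma(Q,Q')\le2\sigma\Delta\Big(\sum_{j<k}\frac{e^{2\sigma\sqrt j}M_j}{\sigma^{2j}}\Big)^{1/2}+6T_k\Big(\Delta^2+\frac{M_k}{k!}\Big).
\]
\end{lemma}

\begin{proof}
Choose $k_0$ so that $T_k\ge\max(k,T_0,\dots,T_{k-1})$ for $k\ge k_0$. By duality, it suffices to bound $\int f\dd(Q'-Q)$ for $f=\ell*\varphi_\sigma-(\ell*\varphi_\sigma)(0)$ with $\ell$ 1-Lipschitz.

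We have $|f(\theta)|\le\theta$ for $\theta\ge0$. The $L^2$ norm of the Hermite polynomials gives $|f^{(l)}|\le\|\varphi_\sigma^{(l-1)}\|_1\le\sigma^{1-l}\sqrt{l!}$ for $l\ge1$. Since $\binom jl\sqrt{l!}\le\sqrt{j!}\,j^{(j-l)/2}/(j-l)!$, Leibniz's rule yields $|(e^\theta f)^{(j)}|\le e^\theta(\theta+T_j)$.

Let $\phi(x)=(e^\theta f)^{(x)}(0)\,\ind(x<k)$, so that $|\phi(x)|\le T_x$. With $X$ Poisson of mean $\theta$, the integral form of Taylor's remainder gives
\[
|f(\theta)-\E_\theta\phi(X)|\le(\theta+T_k)\int_0^\theta\frac{e^{-u}u^{k-1}}{(k-1)!}\dd u=(\theta+T_k)\PP_\theta(X\ge k)\le\E_\theta\big[(X+T_k)\ind(X\ge k)\big].
\]
Integrate this against $Q+Q'$. We have $h_Q+h_{Q'}\le3h_Q+2\xi^2$, and $x+T_k\le2T_k\binom xk$ for $x\ge k$. As $\sum_x\binom xkh_Q(x)=M_k/k!$, the integral is at most $6T_kM_k/k!+2T_k\Delta^2$. Finally, apply \eqref{eq:CS} to $\phi$ and use $h_Q(x)\le M_x/x!$.
\end{proof}

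\begin{lemma}\label{lem:tilt}
Let $(a,\tau,\kappa)$ be of type (I) or (II). Let $f=e^{-\tau\theta}r(\theta)$, where $r$ is a real polynomial of degree at most $k$, and put $\|f\|_a=\int_0^\infty e^{-a\theta}|f|\dd\theta$. Then
\[
\Big|\int f\dd(Q'-Q)\Big|\le\|f\|_a\Big\{2\kappa^{k+1}\Delta\Big((1+a)\int e^{a\theta}\dd Q\Big)^{1/2}+\kappa^{2k+2}\Delta^2\Big\}.
\]
\end{lemma}

\begin{proof}
Write $e^\theta f(\theta)=\sum_x\phi(x)\theta^x/x!$, so that $f(\theta)=\E_\theta\phi(X)$. The transform $\tilde f(z)=\int_0^\infty e^{(1-z)\theta}f(\theta)\dd\theta$ extends to a rational function that vanishes at infinity. Its only pole is at $z_-$ and has order at most $k+1$. For $|z|>z_-$ it equals $\sum_x\phi(x)z^{-x-1}$.

On $\{\Re z\ge1+a\}$ we have $|\tilde f|\le\|f\|_a$. The maximum principle for $\tilde f\beta^{k+1}$ on $\{\Re z\le1+a\}$ then gives $|\tilde f|\le\|f\|_a\max(1,|\beta|^{-k-1})$ everywhere. Cauchy's estimates on the two circles in \eqref{eq:mobius} yield
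\[
|\phi(x)|\le\|f\|_a\min\big\{\kappa^{k+1}(1+a)^{(x+1)/2},\ \kappa^{2k+2}\big\}.
\]
Now apply \eqref{eq:CS}, noting that $\sum_x(1+a)^xh_Q(x)=\int e^{a\theta}\dd Q$.
\end{proof}

The last two lemmas concern the potential $U$ in \eqref{eq:U}, with $\alpha\le2$ and $b$ fixed and $k\to\infty$.

\begin{lemma}\label{lem:poly}
Define $0<t_1<\dots<t_k=A$ by $\nu([0,t_j])=j$. Let $P_1(\zeta)=e^{c_0}\prod_{j\le k}(\zeta-t_j)$ and, for even $k$, let $P_2(\zeta)=e^{c_0}\prod_{j\le k/2}(\zeta-t_{2j})^2$. For $P\in\{P_1,P_2\}$ and large $k$,
\[
\big|\log|P(\zeta)|-U(\zeta)\big|\le C\log k\quad(|\Im\zeta|\ge1),\qquad|P(\theta)|\le k^Ce^{U(\theta)}\quad(\theta\in\R).
\]
Moreover, $|P_1'(t_j)|\ge k^{-C}e^{U(t_j)}$ for every $j$.
\end{lemma}

\begin{proof}
The number of zeros of $P$ in $[0,t]$ differs from $\nu([0,t])$ by at most $2$, and the two agree at $t=0$ and $t=A$. For $v>0$, the function $t\mapsto\log|x+iv-t|$ has total variation at most $2\log(1+A/v)$ on $[0,A]$. Integration by parts gives
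\begin{equation}\label{eq:disc}
\big|\log|P(x+iv)|-U(x+iv)\big|\le4\log(1+A/v).
\end{equation}
Since $A=O(k)$, the first claim follows.

Let $c=\min(\alpha,1)/2$. Every interval $I$ has $\nu_s(I)\le\min\{1,\sqrt{|I|/s}\}\le(|I|/s)^c$, and $\int_0^As^{-c}\dd m(s)\le Ck$. Hence $\nu(I)\le(|I|/\delta)^c$ with $\delta=(Ck)^{-1/c}\le1$. In particular, $t_{j+1}-t_j\ge\delta$. Also, for real $x$,
\[
0\le U(x+i\delta)-U(x)=\int_0^\infty\nu([x-t,x+t])\frac{\delta^2\dd t}{t(t^2+\delta^2)}\le\int_0^\infty\frac{(2u)^c\dd u}{u(1+u^2)}<\infty.
\]
With \eqref{eq:disc}, this gives $\log|P(x+i\delta)|=U(x)+O(\log k)$ uniformly in $x$. The second claim follows from $|P(x)|\le|P(x+i\delta)|$. The third follows from
\[
|P_1(t_j+i\delta)|=\delta\,|P_1'(t_j)|\prod_{l\ne j}\Big(1+\frac{\delta^2}{(t_j-t_l)^2}\Big)^{1/2}\le|P_1'(t_j)|\prod_{l\ge1}(1+l^{-2}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:limit}
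There are a differentiable function $\lambda$ on $(0,\infty)$ and a point $u_0>0$, neither depending on $k$, with
\[
\lambda'(u_0)=u_0/\sigma^2,\qquad\lambda(u_0)-u_0^2/(2\sigma^2)=1,
\]
such that the following hold for all fixed $u,R>0$, with $v=u\sqrt{E_k}$.
\begin{enumerate}
\item[(a)] $\inf\{U(x+iv)-bx:\ x\le RE_k^{1/\alpha}\}\ge(\lambda(u)-o(1))E_k$.
\item[(b)] If $\alpha>1$, then $\min_{x\in\R}U(x+iv)=(\lambda(u)+o(1))E_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Steps 1--3 treat $\alpha<2$, and Step 4 treats $\alpha=2$.

\medskip\noindent\textbf{Step 1.} We identify $\lambda$. The function $\Lambda(v)=\min_{y>0}\{V(y)+v\sqrt{S/y}\}$ is a constant multiple of $(v^2S)^{\alpha/(2\alpha+1)}$. By \eqref{eq:Psi}, $S$ is a constant multiple of $E_k^{(1+\alpha)/\alpha}$. So $\lambda(u):=\Lambda(u\sqrt{E_k})/E_k$ is a multiple of $u^{2\alpha/(2\alpha+1)}$ that does not depend on $k$.

Let $y_0$ be the minimizer in \eqref{eq:Psi}, and put $v_0=\sigma^2\sqrt{S/y_0}$. The first-order condition shows that $y_0$ also attains $\Lambda(v_0)$. Hence $\Lambda'(v_0)=\sqrt{S/y_0}=v_0/\sigma^2$ and $\Lambda(v_0)-v_0^2/(2\sigma^2)=E_k$. Since $v_0^2/(2\sigma^2)=\alpha E_k/(1+\alpha)$, the point $u_0=v_0/\sqrt{E_k}$ does not depend on $k$ and has the stated properties.

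\medskip\noindent\textbf{Step 2.} We prove (a). For $|w|\le1/2$, integrating $\arcsin'$ from $\Re w$ to $w$ gives $\Im\arcsin w=(1+O(|w|^2))\Im w$. So for $\zeta=x+iv$ with $x\ge0$ and $|\zeta|\le s/4$,
\begin{equation}\label{eq:edge}
g_s(\zeta)=\big(1+O(|\zeta|/s)\big)\frac v{\sqrt s\,\Re\sqrt\zeta},\qquad\sqrt x\le\Re\sqrt\zeta\le\sqrt{x+v}.
\end{equation}
Since $m(At)/k\to t^{\bar\alpha}$, for each fixed $\delta\in(0,1)$ we have
\[
\int_{\delta A}^As^{-1/2}\dd m(s)=(1-\delta^{\bar\alpha-1/2}+o(1))\sqrt S.
\]
Let $0\le x\le RE_k^{1/\alpha}$, so that $|\zeta|=o(A)$ uniformly. Use $g_s(\zeta)\ge g_s(x)$ for $s\le\delta A$ and \eqref{eq:edge} for $s>\delta A$. As $\delta$ is arbitrary,
\[
U(x+iv)-bx\ge V(x)+(1-o(1))\,v\sqrt{S/(x+v)}.
\]
Because $v=o(E_k^{1/\alpha})$, we have $V(x)=V(x+v)-o(E_k)$ uniformly. The right side is therefore at least $\Lambda(v)-o(E_k)$. For $x<0$, \eqref{eq:U} gives $U(x+iv)-bx\ge U(iv)$, so the same bound holds.

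\medskip\noindent\textbf{Step 3.} We prove (b), where $b=0$. For $x>RE_k^{1/\alpha}$,
\[
U(x+iv)\ge U(x)\ge U(RE_k^{1/\alpha})=(R/K)^\alpha E_k.
\]
Taking $R$ large and using (a) gives the lower bound.

For the upper bound, let $x\asymp E_k^{1/\alpha}$ be the minimizer defining $\Lambda(v)$. Then $v=o(x)$ and $x=o(A)$. By scaling and dominated convergence,
\[
\int_0^{5x}g_s(x+iv)\dd m(s)=x^\alpha\int_0^5g_s(1+iv/x)\dd m(s)=(1+o(1))V(x).
\]
By \eqref{eq:edge}, the rest of $U(x+iv)$ is at most $vx^{-1/2}\int_{5x}^A(1+Cx/s)s^{-1/2}\dd m(s)$. After the substitution $s=At$, dominated convergence shows that this is $(1+o(1))v\sqrt{S/x}$. Thus $U(x+iv)\le(1+o(1))\Lambda(v)$.

\medskip\noindent\textbf{Step 4.} Let $\alpha=2$. Then $\mathrm B_2=4/3$, $A^2=4K^2k/3$, and $U(\zeta)=kU_1(\zeta/A)$ with $U_1=\int_0^12sg_s\dd s$. Put $\Lambda(v)=\min_xU(x+iv)$. Since $E_k=c_2k/2$, the function $\lambda(u):=\Lambda(u\sqrt{E_k})/E_k$ does not depend on $k$, and (a) and (b) hold without error terms. It remains to prove differentiability and to find $u_0$.

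The map $\zeta\mapsto w=\sqrt{1-1/\zeta}=p+iq$ sends the upper half-plane onto $\{p,q>0\}$, with inverse $\zeta=1/(1-w^2)$. There $U_1=\Re\Xi$, where
\begin{align*}
\frac{\mathrm d\Xi}{\mathrm d\zeta}&=\int_0^1\frac{2s\dd s}{\zeta\sqrt{1-s/\zeta}}=\frac43\Big(\frac2{1+w}-w\Big),\\
\Xi&=\log\frac{1+w}{1-w}+\frac2{3(1+w)}+\frac2{3(1+w)^2}.
\end{align*}
The second formula is checked by differentiation, and its additive constant is fixed by $U_1(1)=4/3$.

Write $\zeta=x+it$. The derivative $\partial_xU_1=\Re(\mathrm d\Xi/\mathrm d\zeta)$ vanishes exactly when $|1+w|^2=2(1+p)/p$, that is, on the curve
\[
q^2=(1-p^2)(2+p)/p,\qquad0<p<1.
\]
On this curve $|1-w|^2=2(1-p)(1+2p)/p$, and substitution gives
\[
t=\frac{p^3q}{2(1-p^2)(1+2p)},\qquad\partial_tU_1=\frac{4q(1+2p)}{3(1+p)},\qquad
U_1=\frac12\log\frac{1+p}{(1-p)(1+2p)}+\frac{p^2(2+p)}{3(1+p)}.
\]
As a function of $p$, $t^2=p^5(2+p)/\{4(1-p^2)(1+2p)^2\}$ has positive derivative and maps $(0,1)$ onto $(0,\infty)$. So each horizontal line contains exactly one point of the curve. That point minimizes $U_1$ on the line, because $U_1\to\infty$ as $|x|\to\infty$. It follows that $\Lambda$ is smooth and that $\Lambda'(v)=(k/A)\partial_tU_1$ at $v=At$. The last display then gives
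\[
\frac v{\Lambda'(v)}=\frac{K^2p^3}{2(1-p)(1+2p)^2},\qquad\Lambda(v)-\frac v2\Lambda'(v)=\frac k2\log\frac{1+p}{(1-p)(1+2p)}.
\]
Let $v_0$ correspond to $p=p_0$ from \eqref{eq:c2}. Then $\Lambda'(v_0)=v_0/\sigma^2$ and $\Lambda(v_0)-v_0^2/(2\sigma^2)=E_k$, so $u_0=v_0/\sqrt{E_k}$ has the stated properties.
\end{proof}

\end{document}
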